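# A One-Identity Proof That Return Probabilities of Random Walks Are Informative

Claude

*Autonomous unpublished manuscript*

## Abstract

Return probabilities of random walks are widely used to describe the nodes of a graph. The informativeness theorem of Zhang, Wang, Xiang, Huang, and Nehorai says that, for connected graphs of a given size $n$ and volume, the first $n$ return probabilities at all nodes determine the later ones, the eigenvalues, and, under a separation condition, the magnitudes of the eigenvector entries. We derive all three conclusions from one identity, obtained by applying the hypothesis to the difference quotient of the characteristic polynomial. The proof needs no Newton identities, Cayley–Hamilton theorem, Vandermonde system, induction, or convergence of Markov chains. It uses only $n-1$ steps and covers every simple eigenvalue.

## 1 Introduction

Many methods for comparing graphs begin by attaching a feature vector to each node. The RetGK kernels of Zhang et al. [8] use the probabilities that a random walk is back at its starting node after $1,2,\dots,S$ steps. The main theoretical support for this choice is Theorem 1 of [8], which describes the spectral information that these numbers retain.

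A proof of that theorem has three tasks. (i) It must recover the eigenvalues from only $n$ steps of the walk. (ii) It must recover the weight of each eigenvalue at each node. (iii) It must recover the degrees, which convert these weights into eigenvector entries of the transition matrix. Earlier arguments use separate tools for these tasks.

Here one identity does all three. Its sum over the nodes is a linear equation that both characteristic polynomials satisfy, and a single leading coefficient shows that they coincide. The unsummed identity then displays the weights, and the degrees are among them.

**Related work.** The proof in [8] uses the Cayley–Hamilton theorem, with the coefficients written as Bell polynomials in the traces. It then obtains the degrees from the limiting distribution of the walk, and the eigenvectors from an induction with a large-time estimate. An earlier informativeness theorem, for heat kernels, is due to Sun, Ovsjanikov, and Guibas [7].

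The simplest earlier argument we know belongs to the theory of graph angles [2]. It is written out for adjacency matrices by Arvind, Fuhlbrück, Köbler, and Verbitsky [1, Theorem 4, case $r=0$], and it carries over to random walks. It quotes the fact that the traces of the first $n$ powers determine the spectrum, which is the whole of task (i), and then solves a Vandermonde system. For two nodes of one graph, task (i) does not arise. That case is treated by Godsil and Smith [3] and, with $n-1$ steps, by Kong, Wyman, and Xi [6].

Our ingredients are classical. Dividing the characteristic polynomial by a linear factor and taking a trace is the basis of the Faddeev–LeVerrier recursion and of Kalman's proof of Newton's identities [5]; see also [4]. Reading spectral weights from partial fractions is standard as well [3, Section 3]. Our contribution is the shortcut through these ideas. We subtract two solutions of the trace equation, so that Newton's identities are never derived or solved, and we reuse the unsummed equation in place of the Vandermonde system.

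**Organization.** Section 2 fixes notation. Section 3 states the theorem and shows where the proof saves work. Section 4 concludes. Complete proofs follow in the supplementary material.

## 2 Background

### 2.1 Graph concepts

Let $G$ be a connected undirected graph on the nodes $1,\dots,n$, with positive edge weights and with loops allowed. Write $A_G$ for its weighted adjacency matrix, $d_i=\sum_j A_G(i,j)>0$ for its degrees, $D_G=\operatorname{diag}(d_1,\dots,d_n)$, and $\mathrm{Vol}=\sum_i d_i$ for its volume. The random walk on $G$ has transition matrix $P_G=D_G^{-1}A_G$.

Constant vectors are fixed by $P_G$, and no other vectors are. Indeed, if a fixed vector attains its maximum at a node, then it does so at every neighbor, and hence everywhere.

### 2.2 Spectral decomposition

The only theorem we assume is that a real symmetric matrix has an orthonormal eigenbasis. Let $(\lambda_k,u_k)_{k=1}^n$ be orthonormal eigenpairs of $D_G^{-1/2}A_GD_G^{-1/2}=D_G^{1/2}P_GD_G^{-1/2}$. The vectors $\psi_k=D_G^{-1/2}u_k$ are then eigenvectors of $P_G$. Put $a_{ik}=u_k(i)^2$. Conjugation by a diagonal matrix preserves diagonal entries, so for every $s\ge0$,

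$$
P_G^s(i,i)=\sum_{k=1}^n a_{ik}\lambda_k^s,\qquad \sum_{i=1}^n a_{ik}=1,\qquad a_{ik}=d_i\,\psi_k(i)^2. \tag{1}
$$

The eigenvalue $1$ is simple, and its eigenvector $\psi_k$ is the constant $\pm\mathrm{Vol}^{-1/2}$.

A comparison of eigenvector entries needs a normalization. The statement in [8] leaves it implicit, while the proof there builds $\psi_k$ from the unit vector $u_k$. We always normalize eigenpairs as above.

## 3 Return Probabilities of Random Walks

The return probability feature (RPF) of node $i$ is the vector $\big(P_G^1(i,i),\dots,P_G^S(i,i)\big)$. As in [8], $\mathrm{RPF}_G^S$ denotes the collection of these $n$ vectors.

### 3.1 The properties of RPF

**Informativeness.** We prove the following form of [8, Theorem 1].

**Theorem 1.** *Let $G$ and $H$ be connected graphs with $n$ nodes and equal volume. Let $(\lambda_k,\psi_k)_{k=1}^n$ and $(\mu_k,\varphi_k)_{k=1}^n$ be the eigenpairs of $P_G$ and $P_H$. Suppose that a permutation $\tau$ satisfies*

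$$
P_G^s(i,i)=P_H^s(\tau(i),\tau(i))\quad\text{for all nodes } i \tag{2}
$$

*for $s=1,\dots,n-1$. Then:*

1. *Equation (2) holds for every $s$. Hence $\mathrm{RPF}_G^S=\mathrm{RPF}_H^S$ for every $S$.*
2. *The eigenvalues of $P_G$ and $P_H$ agree with multiplicities, so they can be numbered with $\mu_k=\lambda_k$.*
3. *With this numbering, if $\lambda_k$ is simple, then $|\psi_k(i)|=|\varphi_k(\tau(i))|$ for all $i$.*

This contains the original theorem. That theorem assumes (2) also for $s=n$. It asserts the third conclusion for $k\le m$ when $|\lambda_1|>\dots>|\lambda_m|>0$ and the remaining eigenvalues vanish, and in that case $\lambda_1,\dots,\lambda_m$ are simple. The third conclusion also holds for eigenvectors of unit Euclidean length, because it implies $\|\psi_k\|_2=\|\varphi_k\|_2$.

**Number of steps.** The next statement is not needed for Theorem 1. It shows that the bound $n-1$ cannot be lowered in general.

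**Proposition 1.** *If $n\ge4$ is a power of two, there are two connected weighted graphs with $n$ nodes and equal volume that satisfy (2) for $s\le n-2$ but have different eigenvalues.*

### 3.2 Comparison with earlier proofs

All three proofs in Table 1 use the spectral decomposition (1). The table lists what else they need. The equation numbers refer to the supplementary material.

*Table 1: Ingredients of the three proofs*

| Task | Zhang et al. [8] | Argument of [1], adapted to walks | This paper |
|---|---|---|---|
| Eigenvalues | Bell polynomial formulas, quoted | Traces determine the spectrum, quoted | Sum (3) and compare one coefficient |
| Weights and later steps | Cayley–Hamilton recurrence; induction with a large-time estimate | Invertibility of the Vandermonde matrix | Cancel a factor in (3) and read off each pole |
| Degrees | Convergence of the Markov chain | Weight of the eigenvalue $1$ | Weight of the eigenvalue $1$ |

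To make the middle column self-contained in the usual way, one must derive Newton's identities, solve them recursively, and prove that the Vandermonde matrix is invertible. The last column is already self-contained.

## 4 Conclusion

The informativeness of return probabilities follows from testing the hypothesis on one difference quotient. The sum over the nodes identifies the eigenvalues. The equations at the individual nodes then identify the later return probabilities, the degrees, and the eigenvector magnitudes.

---

# Supplementary Material

## 1 Proofs

### 1.1 Proving Theorem 1

*Proof.* Relabel $H$ so that $\tau$ is the identity. Let $e_i$ be its degrees and $b_{ik}=e_i\varphi_k(i)^2$ its weights in (1). Put $p(z)=\prod_k(z-\lambda_k)$ and $q(z)=\prod_k(z-\mu_k)$.

By (1) and (2), which is trivial for $s=0$, we have $\sum_k a_{ik}\,g(\lambda_k)=\sum_k b_{ik}\,g(\mu_k)$ for every polynomial $g$ of degree less than $n$. Take $g(x)=\frac{p(z)-p(x)}{z-x}$. Since $p(\lambda_k)=0$, we obtain an identity of polynomials in $z$:

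$$
\boxed{\ \sum_{k=1}^n a_{ik}\,\frac{p(z)}{z-\lambda_k}=\sum_{k=1}^n b_{ik}\,\frac{p(z)-p(\mu_k)}{z-\mu_k}.\ } \tag{3}
$$

**Eigenvalues.** Sum (3) over $i$. For each $k$ the weights add up to $1$, so the left side becomes $p'(z)$ by the product rule. Thus $f=p$ solves the linear equation

$$
f'(z)=\sum_{k=1}^n\frac{f(z)-f(\mu_k)}{z-\mu_k}. \tag{4}
$$

So does $f=q$, again by the product rule, and therefore so does $p-q$. If a solution has leading term $cz^r$ with $r\ge1$, the two sides of (4) have leading coefficients $rc$ and $nc$, which forces $r=n$. But $p-q$ has degree less than $n$, so it is constant. Since $p(1)=q(1)=0$, we get $p=q$. This is conclusion 2.

**Later steps and eigenvectors.** Number the eigenvalues so that $\mu_k=\lambda_k$. Now $p(\mu_k)=0$, and cancelling $p(z)$ in (3) leaves $\sum_k (a_{ik}-b_{ik})/(z-\lambda_k)=0$. For an eigenvalue $\theta$, multiply by $z-\theta$ and let $z\to\theta$:

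$$
\sum_{k:\,\lambda_k=\theta}a_{ik}=\sum_{k:\,\lambda_k=\theta}b_{ik}. \tag{5}
$$

Multiplying (5) by $\theta^s$ and summing over the distinct eigenvalues gives conclusion 1, by (1).

At a simple eigenvalue $\lambda_k$, equation (5) reads $d_i\psi_k(i)^2=e_i\varphi_k(i)^2$. At the eigenvalue $1$ this says $d_i/\mathrm{Vol}=e_i/\mathrm{Vol}$. Hence the degrees cancel, and conclusion 3 follows. $\square$

### 1.2 Proving Proposition 1

*Proof.* Put $N=n-1$. Let $h_0,\dots,h_N$ be the normalized columns of the $n\times n$ Kronecker power of $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. They are orthonormal, their entries are $\pm n^{-1/2}$, and $h_0$ is constant. With $J$ the all-ones matrix, define

$$
P_t=\frac1N\Big(J-I+\sum_{k=1}^N\cos\big(t+\tfrac{2\pi k}{N}\big)\,h_kh_k^T\Big).
$$

This matrix is symmetric, with zero diagonal and row sums $1$. Its off-diagonal entries are at least $\frac1N\big(1-\frac Nn\big)>0$. It is therefore both the adjacency matrix and the transition matrix of a weighted complete graph of volume $n$.

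Its eigenvalues are $1$ and $\big(\cos(t+2\pi k/N)-1\big)/N$ for $k=1,\dots,N$, with eigenvectors $h_0,\dots,h_N$. By (1),

$$
P_t^s(i,i)=\frac1n\Big(1+N^{-s}\sum_{k=1}^N\big(\cos(t+\tfrac{2\pi k}{N})-1\big)^s\Big).
$$

Summing a trigonometric polynomial of degree less than $N$ over $N$ equally spaced angles removes all its nonconstant terms. So for $s\le n-2$ the return probabilities do not depend on $t$. However, $0$ is an eigenvalue for $t=0$ and is not one for $t=\pi/N$. $\square$
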